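# A short proof of weak convergence for a hybrid method for systems of generalized equilibria, under a necessary compatibility condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Latif, Al-Mazrooei, Alofi and Yao stated a weak convergence theorem for a hybrid iteration in a real Hilbert space. The iteration treats a system of generalized equilibrium problems together with a generalized mixed equilibrium problem, finitely many variational inclusions and countably many fixed point problems. Its first step depends on a strongly convex function $K$, and for general $K$ the statement is false, even on the real line. We add the condition that the fixed points of this step are the solutions of the generalized mixed equilibrium problem, and we derive the theorem from a single descent inequality. The added condition is automatic when $K=\frac12\|\cdot\|^2$, and it is necessary if the conclusion is to hold for all admissible choices of the other data. Several of the original hypotheses are not needed.

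**MSC:** 47H09; 47J20; 47J25

**Keywords:** generalized mixed equilibrium; variational inclusion; $W$-mapping; asymptotically strict pseudocontraction in the intermediate sense; quasi-Fejér sequence

## 1 Introduction and formulations

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $\operatorname{Fix}(F)$ for the fixed point set of a mapping $F$, and $P_D$ for the metric projection onto a nonempty closed convex set $D$. Given $\eta>0$, a mapping $B$ is *$\eta$-inverse strongly monotone* if
$$\langle Bx-By,x-y\rangle\ge\eta\|Bx-By\|^2$$
on its domain. Such a mapping is Lipschitz continuous. When $\eta=1$ it is called *firmly nonexpansive*.

For $\Theta:C\times C\to\mathbf R$, $\varphi:C\to\mathbf R$ and $A:H\to H$, the generalized mixed equilibrium problem of Peng and Yao [1] asks for $x\in C$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
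Its solutions form the set $\operatorname{GMEP}(\Theta,\varphi,A)$. We always take $\varphi$ convex and lower semicontinuous, and we impose the usual conditions on bifunctions: for all $x,y,z\in C$,

- (H1) $\Theta(x,x)=0$;
- (H2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (H3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Let $K:H\to\mathbf R$ be strongly convex with constant $\sigma>0$ and have a $\nu$-Lipschitz derivative. In particular, $\langle K'(x)-K'(y),x-y\rangle\ge\sigma\|x-y\|^2$. For $r>0$ and $x\in H$, let $S_rx=S_r^{(\Theta,\varphi)}x$ be the unique $y\in C$ (see Remark 2.1) with
$$\Theta(y,z)+\varphi(z)-\varphi(y)+\frac1r\langle K'(y)-K'(x),z-y\rangle\ge0,\quad\forall z\in C.\tag{1.2}$$
For $K=\frac12\|\cdot\|^2$ and $\varphi=0$, this mapping is written $T_r^\Theta$.

Ceng and Yao [2] studied a system of two generalized equilibrium problems with data $(\Theta_j,A_j,\nu_j)$, $j=1,2$. They reduced it to the fixed point problem for
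$$G=G_1G_2:C\to C,\qquad G_j=T_{\nu_j}^{\Theta_j}(I-\nu_jA_j).\tag{1.3}$$
Accordingly, $\operatorname{SGEP}(G)$ stands for $\operatorname{Fix}(G)$.

Next, let $R$ be a maximal monotone operator in $H$ with domain in $C$, and let $B:C\to H$. The solution set of the variational inclusion $0\in Bx+Rx$ is denoted by $\mathrm I(B,R)$. With $J_{R,r}=(I+rR)^{-1}$, this set equals $\operatorname{Fix}(J_{R,r}(I-rB))$ for every $r>0$.

Nonexpansive mappings $T_j:H\to H$ and weights $\lambda_j\in(0,1)$ generate the $W$-mappings of Shimoji and Takahashi [3]:
$$U_{n,n+1}=I,\qquad U_{n,j}=\lambda_jT_jU_{n,j+1}+(1-\lambda_j)I\quad(1\le j\le n),\qquad W_n=U_{n,1}.\tag{1.4}$$

Finally, let $0\le k<1$. Following Sahu, Xu and Yao [4], we call $S:C\to C$ an *asymptotically $k$-strict pseudocontraction in the intermediate sense* if there are nonnegative sequences $\gamma_n\to0$ and $c_n\to0$ such that
$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+k\|(x-S^nx)-(y-S^ny)\|^2+c_n\tag{1.5}$$
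for all $x,y\in C$ and $n\ge1$. Nonexpansive mappings satisfy (1.5) with $k=\gamma_n=c_n=0$.

Yao, Cho and Liou [5] combined (1.1) and (1.4) with a variational inclusion, and Ceng, Ansari and Schaible [6] combined them with (1.3). In 2014, Latif, Al-Mazrooei, Alofi and Yao [7] brought all these problems into the scheme
$$\begin{cases}
u_n=S_{r_n}(I-r_nA)x_n,\\
z_n=J_{R_N,\lambda_{N,n}}(I-\lambda_{N,n}B_N)\cdots J_{R_1,\lambda_{1,n}}(I-\lambda_{1,n}B_1)u_n,\\
k_n=\delta_nz_n+(1-\delta_n)S^nz_n,\\
x_{n+1}=\alpha_n(u+\gamma f(x_n))+\beta_nk_n+[(1-\beta_n)I-\alpha_n(I+\mu V)]W_nGk_n.
\end{cases}\tag{1.6}$$
Their Theorem 3.1 asserts weak convergence to a common solution, under hypotheses that include $\sum\alpha_n<\infty$ and firm nonexpansiveness of $S_r$.

As printed, that theorem is false (Example 3.1). What is missing is the compatibility condition
$$\operatorname{Fix}\bigl(S_r(I-rA)\bigr)=\operatorname{GMEP}(\Theta,\varphi,A),\quad\forall r\in(0,2\zeta),\tag{C}$$
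where $\zeta$ is the constant of inverse strong monotonicity of $A$. The proof in [7] uses this tacitly, beginning with its inequality (3.3). Condition (C) holds when $K=\frac12\|\cdot\|^2$ and when $A=0$. Moreover, for given $C,\Theta,\varphi,A,K$, the assertion of [7] is true for all admissible choices of the remaining data if and only if (C) holds (Proposition 3.1). In this sense, adding (C) loses nothing.

Our purpose is to give a short proof of the theorem under (C). The argument in [7], the only earlier one we know, estimates $\|x_{n+1}-p\|^2$ afresh for each residual and refers several steps to a separate preprint. We make this estimate once, treating the terms containing $\alpha_n$ as a summable error. The resulting inequality gives boundedness, the vanishing of all residuals and the convergence of the projections onto the solution set. Neither the limit mapping $W=\lim W_n$ nor Opial's property is needed. Beyond elementary Hilbert space theory, we quote only the existence and firm nonexpansiveness of the resolvents that define the algorithm.

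The ingredients are known. The framework is the quasi-Fejér analysis of Combettes [8]; see also Combettes and Yamada [9]. Adding descent inequalities along a product of operators is standard; see Cegielski, Reich and Zalas [10, Fact 2.8]. Convergence theorems for products of averaged operators do not apply directly to (1.6), because its third step need not be quasi-nonexpansive. The closest argument is Sulaver's [11], which proves strong convergence of a different viscosity scheme, without $S$ or variational inclusions. The estimates for $W_n$ and $G$ used below appear there, the latter for projections. Nested mappings of fixed depth were treated earlier by Chancelier [12, Lemma 14].

## 2 Preliminaries

Weak convergence is denoted by $\rightharpoonup$. For sequences in $H$ we write
$$a_n\sim b_n\quad\text{if}\quad\|a_n-b_n\|\to0.$$
This is an equivalence relation, and uniformly continuous mappings preserve it. We use the identity
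$$\|ta+(1-t)b\|^2=t\|a\|^2+(1-t)\|b\|^2-t(1-t)\|a-b\|^2\tag{2.1}$$
and the two equivalent forms of the projection inequality,
$$\langle x-P_Dx,y-P_Dx\rangle\le0,\qquad\|y-P_Dx\|^2\le\|x-y\|^2-\|x-P_Dx\|^2\qquad(y\in D).\tag{2.2}$$

**Proposition 2.1** ([13]; [14, Lemma 2.12]) *Let $r>0$. If $R$ is maximal monotone with domain in $C$, and $\Theta$ satisfies* (H1)–(H4), *then $J_{R,r}$ and $T_r^\Theta$ are single-valued firmly nonexpansive mappings from $H$ into $C$.*

**Remark 2.1** Since $K'-\sigma I$ is monotone and continuous, the bifunction
$$\Psi(y,z)=\Theta(y,z)+\varphi(z)-\varphi(y)+\tfrac1r\langle K'(y)-\sigma y,z-y\rangle$$
satisfies (H1)–(H4). Hence (1.2) has exactly one solution, namely $S_rx=T^\Psi_{r/\sigma}(K'(x)/\sigma)$. For $K=\frac12\|\cdot\|^2$ and $\sigma=1$ we get $S_r=T_r^\Psi$, which is firmly nonexpansive.

The first lemma is the familiar averagedness of a forward-backward step; compare [9].

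**Lemma 2.1** *Let $J:H\to C$ be firmly nonexpansive, let $B$ be $\eta$-inverse strongly monotone, and let $0<r<2\eta$. Then $F=J(I-rB)$ satisfies, on the domain of $B$,*
$$\|Fx-Fy\|^2\le\|x-y\|^2-\Bigl(1-\frac r{2\eta}\Bigr)\|(x-y)-(Fx-Fy)\|^2.$$

*Proof* Put $a=x-y$, $a'=Fx-Fy$ and $b=Bx-By$. Then $\|a'\|^2\le\langle a',a-rb\rangle$ and $\langle a,b\rangle\ge\eta\|b\|^2$. Therefore
$$\begin{aligned}
\|a\|^2-\|a'\|^2-\|a-a'\|^2&=2\langle a',a-a'\rangle\ge2r\langle a',b\rangle\\
&\ge2r\bigl(\eta\|b\|^2-\|a-a'\|\|b\|\bigr)\ge-\frac r{2\eta}\|a-a'\|^2.\qquad\square
\end{aligned}$$

Variable step sizes are handled by the usual comparison of resolvents, as in [6].

**Lemma 2.2** *Let $J_r$ $(r>0)$ denote either $J_{R,r}$ or $S_r$, the latter being assumed nonexpansive. Let $B$ be inverse strongly monotone, and put $F_r=J_r(I-rB)$. If $0<s_n\to r>0$ and $\{y_n\}$ is a bounded sequence in the domain of $B$, then $F_{s_n}y_n\sim F_ry_n$.*

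*Proof* For $J_{R,r}$, read $K'=I$ and $\sigma=\nu=1$ in what follows. Let $y=J_rx$ and $z=J_sx$. Monotonicity of $R$, or the sum of two instances of (1.2) together with (H2), gives
$$\Bigl\langle\frac{K'(x)-K'(y)}r-\frac{K'(x)-K'(z)}s,\,y-z\Bigr\rangle\ge0.$$
Multiplying by $s$ and rearranging, we find
$$\sigma\|y-z\|^2\le\langle K'(y)-K'(z),y-z\rangle\le\frac{s-r}r\langle K'(x)-K'(y),y-z\rangle.$$
Thus $\|J_sx-J_rx\|\le\frac{\nu|s-r|}{\sigma r}\|x-J_rx\|$. Taking $x=y_n-rBy_n$ and using nonexpansiveness of $J_{s_n}$, we obtain
$$\|F_{s_n}y_n-F_ry_n\|\le|s_n-r|\Bigl(\|By_n\|+\frac\nu{\sigma r}\|y_n-rBy_n-F_ry_n\|\Bigr)\to0.\qquad\square$$

The next inequality is part of [11, Theorem 3.1].

**Lemma 2.3** *Put $\omega_j=\lambda_1\cdots\lambda_j(1-\lambda_j)>0$. For $p\in\bigcap_j\operatorname{Fix}(T_j)$ and $y\in H$,*
$$\|W_ny-p\|^2\le\|y-p\|^2-\sum_{j=1}^n\omega_j\|T_jU_{n,j+1}y-y\|^2.$$

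*Proof* Let $a_j=\|U_{n,j}y-p\|^2-\|y-p\|^2$, so that $a_{n+1}=0$. By (2.1) and nonexpansiveness of $T_j$,
$$a_j\le\lambda_ja_{j+1}-\lambda_j(1-\lambda_j)\|T_jU_{n,j+1}y-y\|^2.$$
Multiply by $\lambda_1\cdots\lambda_{j-1}$ and sum over $j$. $\square$

The assertions of the last lemma go back to [4], and its nonexpansive case contains Browder's demiclosedness principle. We read all of them off one inequality.

**Lemma 2.4** *Let $S$ be a uniformly continuous self-mapping of a nonempty closed convex set $D$ that satisfies* (1.5) *on $D$, and let $\{y_n\}\subset D$.*

- (a) *$\operatorname{Fix}(S)$ is closed and convex.*
- (b) *If $y_n\rightharpoonup w$ and $S^my_n\sim y_n$ for each fixed $m\ge1$, then $Sw=w$. It suffices to assume the relation for $m=1$.*
- (c) *If $y_{n+1}\sim y_n\sim S^ny_n$, then $Sy_n\sim y_n$.*

*Proof* In terms of $E_m=I-S^m$, inequality (1.5) reads
$$(1-k)\|E_mx-E_my\|^2\le2\langle E_mx-E_my,x-y\rangle+\gamma_m\|x-y\|^2+c_m.\tag{2.3}$$
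Note that $E_mx\to0$ implies $Sx=\lim_mS^{m+1}x=x$.

(a) Closedness follows from continuity. Let $x=tp+(1-t)q$ with $p,q\in\operatorname{Fix}(S)$ and $t\in[0,1]$. Average (2.3) over $y=p$ and $y=q$ with weights $t$ and $1-t$. The inner products cancel, so $E_mx\to0$.

(b) By uniform continuity, $Sy_n\sim y_n$ implies $S^my_n\sim y_n$ for each $m$. Since $D$ is weakly closed, we may put $(x,y)=(w,y_n)$ in (2.3). Letting $n\to\infty$ gives
$$(1-k)\|E_mw\|^2\le\gamma_m\sup_n\|w-y_n\|^2+c_m,$$
so $E_mw\to0$.

(c) By (2.3), the numbers $a_n=\|E_{n+1}y_n-E_{n+1}y_{n+1}\|$ satisfy $(1-k)a_n^2\le o(1)a_n+o(1)$. Hence $a_n\to0$. Since $E_{n+1}y_{n+1}\to0$, it follows that $y_n\sim S^{n+1}y_n=S(S^ny_n)\sim Sy_n$. $\square$

## 3 Weak convergence theorem

We now prove [7, Theorem 3.1] under (C). Every other hypothesis below is also assumed in [7], and Remark 3.1 lists those we have dropped.

**Theorem 3.1** *Let $C$, $\varphi$ and $K$ be as in Section* 1, *and let $\Theta,\Theta_1,\Theta_2$ satisfy* (H1)–(H4). *For $1\le i\le N$, let $R_i$ be maximal monotone with domain in $C$. Let $A,A_1,A_2:H\to H$ and $B_i:C\to H$ be inverse strongly monotone with constants $\zeta,\zeta_1,\zeta_2$ and $\eta_i$. Let $S:C\to C$ be uniformly continuous and satisfy* (1.5). *Let $G$ and $W_n$ be given by* (1.3) *and* (1.4), *with $T_j:H\to H$ nonexpansive and $\lambda_j\in(0,1)$. Let $f:H\to H$ be Lipschitz continuous, $V:H\to H$ bounded and linear, $u\in H$ and $\gamma,\mu\in\mathbf R$. Suppose that*
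$$\Omega=\bigcap_{j=1}^\infty\operatorname{Fix}(T_j)\cap\operatorname{GMEP}(\Theta,\varphi,A)\cap\operatorname{SGEP}(G)\cap\bigcap_{i=1}^N\mathrm I(B_i,R_i)\cap\operatorname{Fix}(S)\ne\emptyset,$$
*that $\alpha_n,\beta_n,\delta_n\in(0,1)$ and $r_n>0$, and that*

- (i) *$S_r$ is firmly nonexpansive for $r>0$, and* (C) *holds;*
- (ii) *$\sum_n(\alpha_n+\gamma_n+c_n)<\infty$;*
- (iii) *$\limsup_n\beta_n<1$, and $k+\epsilon\le\delta_n\le d<1$ for constants $\epsilon>0$ and $d$;*
- (iv) *$0<\liminf_nr_n\le\limsup_nr_n<2\zeta$, $\nu_j\in(0,2\zeta_j)$ for $j=1,2$, and $\lambda_{i,n}\in[a_i,b_i]\subset(0,2\eta_i)$ for $1\le i\le N$.*

*Then, for every $x_1\in H$, the sequence generated by* (1.6) *converges weakly to a point $w\in\Omega$, and $P_\Omega x_n\to w$ in norm.*

*Proof* Put $\eta_0=\zeta$, $\lambda_{0,n}=r_n$, and
$$F_{0,r}=S_r(I-rA),\qquad F_{i,r}=J_{R_i,r}(I-rB_i)\quad(1\le i\le N).$$
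For $0<r<2\eta_i$ these mappings are nonexpansive by Lemma 2.1, and so is $G$. The fixed point set of $F_{i,r}$ is $\operatorname{GMEP}(\Theta,\varphi,A)$ for $i=0$, by (C), and $\mathrm I(B_i,R_i)$ otherwise. Thus $\Omega$ is closed and convex by Lemma 2.4(a).

Set $x_n^0=x_n$ and $x_n^{i+1}=F_{i,\lambda_{i,n}}x_n^i$, so that $x_n^{N+1}=z_n$, and set $y_n=Gk_n$. The last line of (1.6) becomes $x_{n+1}=h_n+\alpha_ne_n$, where
$$h_n=\beta_nk_n+(1-\beta_n)W_ny_n,\qquad e_n=u+\gamma f(x_n)-(I+\mu V)W_ny_n.$$
By (iii) and (iv), there is $\kappa>0$ which, for all large $n$, is a lower bound for the numbers
$$1-\frac{\lambda_{i,n}}{2\eta_i},\qquad(1-\delta_n)(\delta_n-k),\qquad\frac12\Bigl(1-\frac{\nu_j}{2\zeta_j}\Bigr),\qquad1-\beta_n.$$
We consider only such $n$.

*Step 1. The descent inequality.* For every $p\in\Omega$,
$$\begin{aligned}
\|z_n-p\|^2&\le\|x_n-p\|^2-\kappa\sum_{i=0}^N\|x_n^{i+1}-x_n^i\|^2,\\
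\|k_n-p\|^2&\le(1+\gamma_n)\|z_n-p\|^2+c_n-\kappa\|z_n-S^nz_n\|^2,\\
\|y_n-p\|^2&\le\|k_n-p\|^2-\kappa\|k_n-y_n\|^2,\\
\|W_ny_n-p\|^2&\le\|y_n-p\|^2-\sum_{j=1}^n\omega_j\|T_jU_{n,j+1}y_n-y_n\|^2.
\end{aligned}\tag{3.1}$$
The first line is Lemma 2.1 applied $N+1$ times. The second follows from (2.1) and from (1.5) at the pair $(z_n,p)$. For the third, put $a=k_n-p$, $a'=G_2k_n-G_2p$ and $a''=Gk_n-Gp=y_n-p$. Lemma 2.1, applied to $G_2$ and then to $G_1$, gives
$$\|a\|^2-\|a''\|^2\ge2\kappa\bigl(\|a-a'\|^2+\|a'-a''\|^2\bigr)\ge\kappa\|a-a''\|^2.$$
The fourth line is Lemma 2.3.

Let $\Delta_n\ge0$ be the sum of the four quantities subtracted in (3.1). Both $\|k_n-p\|^2$ and $\|W_ny_n-p\|^2+\Delta_n$ are at most $(1+\gamma_n)\|x_n-p\|^2+c_n$. By convexity,
$$\|h_n-p\|^2\le(1+\gamma_n)\|x_n-p\|^2+c_n-\kappa\Delta_n.$$
Put $\Phi_n(p)=1+\|p\|^2+\|x_n-p\|^2$. These bounds and the Lipschitz continuity of $f$ and $V$ show that $\|h_n-p\|^2$ and $\|e_n\|^2$ are at most $M\Phi_n(p)$, with $M$ independent of $n$ and $p$. Hence $\|x_{n+1}-p\|^2\le\|h_n-p\|^2+3M\alpha_n\Phi_n(p)$. With the summable sequence $\tau_n=3M\alpha_n+\gamma_n+c_n$, we arrive at
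$$\Phi_{n+1}(p)\le(1+\tau_n)\Phi_n(p)-\kappa\Delta_n,\quad\forall p\in\Omega.\tag{3.2}$$

The products $\pi_n=\prod_{j\ge n}(1+\tau_j)$ decrease to $1$, and $\pi_n\Phi_n(p)$ is nonincreasing by (3.2). So $\Phi_n(p)$ converges. Consequently $\{x_n\}$ and $\{e_n\}$ are bounded, and (3.2) forces $\Delta_n\to0$.

*Step 2. Weak cluster points lie in $\Omega$.* From $\Delta_n\to0$ and the definition of $k_n$, we have for all fixed $i$ and $j$
$$x_n\sim x_n^i\sim z_n\sim S^nz_n\sim k_n\sim Gk_n=y_n\sim T_jU_{n,j+1}y_n.\tag{3.3}$$
By (1.4), the last relation gives $U_{n,j}y_n\sim y_n$ for every $j$. Therefore $T_jy_n\sim T_jU_{n,j+1}y_n\sim y_n$ and $W_ny_n\sim y_n$. It follows that $x_{n+1}\sim h_n\sim x_n$, hence $z_{n+1}\sim z_n$, and Lemma 2.4(c) gives $Sz_n\sim z_n$.

Let $q$ be a weak cluster point of $\{x_n\}$. Choose a subsequence along which $x_n\rightharpoonup q$ and $\lambda_{i,n}\to s_i\in(0,2\eta_i)$ for $0\le i\le N$. Along it, all the sequences in (3.3) converge weakly to $q$, and Lemma 2.2 gives $F_{i,s_i}x_n^i\sim x_n^{i+1}\sim x_n^i$. Apply Lemma 2.4(b) to $F_{i,s_i}$, $G$, $T_j$ and $S$, with the sequences $x_n^i$, $k_n$, $y_n$ and $z_n$, respectively. Each of these mappings fixes $q$, so $q\in\Omega$.

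*Step 3. Convergence.* The sequences $p_n=P_\Omega x_n$ and $\rho_n=\|x_n-p_n\|^2$ are bounded. For $m\ge n$, inequality (3.2) gives $\Phi_m(p_n)\le\pi_n\Phi_n(p_n)$. Together with (2.2), this yields
$$\|p_m-p_n\|^2\le\|x_m-p_n\|^2-\rho_m\le\rho_n-\rho_m+(\pi_n-1)\Phi_n(p_n).$$
The last term tends to $0$. Since the left side is nonnegative, $\limsup_m\rho_m\le\liminf_n\rho_n$, so $\{\rho_n\}$ converges. The same estimate now shows that $\{p_n\}$ is a Cauchy sequence. Let $w\in\Omega$ be its limit.

If $q$ is a weak cluster point of $\{x_n\}$, then $\langle x_n-p_n,q-p_n\rangle\le0$ by Step 2 and (2.2). Passing to the limit along a subsequence converging weakly to $q$, we get $\|q-w\|^2\le0$. Thus $w$ is the only weak cluster point of the bounded sequence $\{x_n\}$, and $x_n\rightharpoonup w$. $\square$

**Corollary 3.1** *In Theorem* 3.1, *condition* (i) *may be omitted if $K=\frac12\|\cdot\|^2$. For general $K$, condition* (C) *may be omitted if $A=0$.*

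*Proof* By (1.2), the equation $x=S_r(x-rAx)$ is problem (1.1) with $Ax$ replaced by $\frac1r\bigl(K'(x)-K'(x-rAx)\bigr)$. In both cases this vector equals $Ax$, so (C) holds. In the first case $S_r$ is also firmly nonexpansive, by Remark 2.1. $\square$

**Remark 3.1** The following hypotheses of [7] were not used:

- strong positivity of $V$, and the bound relating it to the Lipschitz constant of $f$;
- the conditions $\liminf_n\beta_n>0$ and $\sup_j\lambda_j<1$ (the latter is also dispensed with in [11]);
- weak upper semicontinuity of $x\mapsto\langle y-x,K'(x)\rangle$;
- coercivity: for each $x\in H$ there are a bounded set $D_x\subset C$ and a point $z_x\in C$ such that the left side of (1.2), with $z=z_x$, is negative for all $y\in C\setminus D_x$. In [7] this is assumed both for $K$ and for $\frac12\|\cdot\|^2$.

It remains to show that (C) cannot be avoided. Given $C,\Theta,\varphi,A,K$ and $r\in(0,2\zeta)$, take $N=1$, let $R_1$ be the normal cone operator of $C$, and choose
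$$\begin{gathered}
\Theta_1=\Theta_2=0,\qquad A_1=A_2=B_1=f=0,\qquad S=I,\qquad V=I,\qquad k=\gamma_n=c_n=0,\\
\gamma=\mu=\zeta_j=\nu_j=\eta_1=\lambda_{1,n}=1,\qquad\beta_n=\delta_n=\lambda_n=\tfrac12,\qquad\alpha_n=2^{-n},\qquad r_n=r.
\end{gathered}$$
These choices are admissible in [7]. With $F=S_r(I-rA)$, they reduce (1.6) and $\Omega$ to
$$x_{n+1}=\alpha_nu+\tfrac12Fx_n+\bigl(\tfrac12-2\alpha_n\bigr)W_nFx_n,\qquad\Omega=\operatorname{GMEP}(\Theta,\varphi,A)\cap\bigcap_j\operatorname{Fix}(T_j).\tag{3.4}$$

**Example 3.1** Let $H=C=\mathbf R$, $\Theta=0$, $\varphi(x)=x^2/2$, $Ax=x-6$, $\zeta=1$ and $K(x)=x^2$. Then $\operatorname{GMEP}(\Theta,\varphi,A)=\{3\}$, and $S_rx=2x/(2+r)$ is firmly nonexpansive for every $r>0$. The semicontinuity condition in Remark 3.1 is clear, and both coercivity conditions hold with $z_x=x$ and $D_x=[-|x|,|x|]$.

In (3.4) take $r=1$, $T_j=I$ and $u=8$. All hypotheses of [7, Theorem 3.1] are satisfied, and $\Omega=\{3\}$. However, $Fx=S_1(6)=4$ for every $x$, so $x_n=4$ for all $n\ge2$.

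**Proposition 3.1** *Let $C,\Theta,\varphi,A,K$ satisfy the hypotheses placed on them in* [7, Theorem 3.1], *including firm nonexpansiveness of $S_r$, and let $\operatorname{GMEP}(\Theta,\varphi,A)\ne\emptyset$. The conclusion of that theorem holds for every admissible choice of the remaining data if and only if* (C) *holds.*

*Proof* Sufficiency follows from Theorem 3.1. For necessity, fix $r\in(0,2\zeta)$ and use (3.4). The mapping $F$ is nonexpansive by Lemma 2.1.

Let $Fq=q$. Take $T_j=I$, $u=2q$ and $x_1=q$. Then $x_n=q$ for all $n$, so $q\in\Omega=\operatorname{GMEP}(\Theta,\varphi,A)$.

Conversely, let $p\in\operatorname{GMEP}(\Theta,\varphi,A)$. Take $T_j\equiv p$ and $u=2p$. Then $\Omega=\{p\}$, $W_ny=(p+y)/2$ and
$$x_{n+1}=p+\bigl(\tfrac34-\alpha_n\bigr)(Fx_n-p).$$
Let $q$ be the fixed point of the contraction $x\mapsto p+\frac34(Fx-p)$. We have
$$\|x_{n+1}-q\|\le\tfrac34\|x_n-q\|+\alpha_n\|Fq-p\|,$$
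so $x_n\to q$. The assumed conclusion gives $q=p$, and therefore $Fp=p$. $\square$
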